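\documentclass[preprint,12pt]{elsarticle}

\usepackage{amssymb}
\usepackage{amsmath}

\begin{document}

\begin{frontmatter}

\title{Negotiation Problem: a Solution by One Exchange Argument}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short proof of the limit laws of the negotiation model of Baybusinov, Fenoaltea and Zhang, for any fixed number $m\geq 2$ of players with independent uniform rankings of $N\to\infty$ alternatives. One exchange of list entries, counted in two ways, gives the joint distribution of the players' energies in the negotiation solution, in the ground state, and when the two coincide. The known constants then become integrals over a cube, a simplex and, for the two-player overlap $\pi/4$, a quarter of a disc. The proof works directly with the rankings, and gives the average energies with relative error $O(N^{-1/m})$.
\end{abstract}

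\begin{highlights}
\item One counting argument solves the model for fixed $m$ and large $N$.
\item It covers the negotiation solution, the ground state and their overlap.
\item The rankings are never replaced by independent energies.
\item The limiting overlap is the volume of an explicit region.
\end{highlights}

\end{frontmatter}

\section{Introduction}

When several people must choose one option together, they commonly lower their demands step by step until something suits everybody. It is natural to ask how much each of them gives up, and whether an arbitrator could do better.

Baybusinov, Fenoaltea and Zhang \cite{BFZ} answered these questions for a fixed number $m\geq2$ of players who rank $N\to\infty$ alternatives independently and uniformly at random (see also \cite[Section 8]{review}). Their main result is the solution of this model. Ranks are called energies, and the negotiation ends with energies $x_1,\dots,x_m$ with probability close to $N^{1-m}\exp\{-N^{1-m}\max_j x_j^m\}$. The smallest total energy, that of the ground state, follows a Weibull law. The average energies per player in the two cases are asymptotic to
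\[
\frac{m+1}{2m}\,\Gamma\Big(1+\frac1m\Big)N^{1-1/m}
\qquad\text{and}\qquad
\frac{m!^{1/m}}{m}\,\Gamma\Big(1+\frac1m\Big)N^{1-1/m},
\]
and for two players the two solutions coincide with limiting probability $\pi/4$.

In \cite{BFZ} these statements are reached separately. Two product formulas treat two players, and the distribution behind the value $\pi/4$ is stated without derivation. For general $m$, the negotiation law is obtained by analogy, and the ground state by replacing the ranks with independent variables. Here we derive all of them, with error terms, from one double count, Eq.~\eqref{eq:key}. We use nothing beyond that count and calculus, and the argument is the same for every $m$.

Several ingredients have a history. Up to ties, the protocol is the fallback bargaining of Brams and Kilgour \cite{BK}, and the scale $N^{1-1/m}$ occurs in Fagin's work on merging ranked lists \cite{Fagin}. Limit laws closely related to that of the two-player ground state are proved in \cite{BM,Corsini}. Our count is an instance of the switching method (see e.g.\ \cite{GM}), and Erd\H{o}s and Spencer \cite{ES} already used swaps to bound conditional probabilities for a random permutation. Closest in method are Lu and Sz\'ekely \cite{LS}, who bound such probabilities from both sides for random matchings in complete and complete bipartite graphs, by means of the Lov\'asz Local Lemma. We can do without that lemma because only the top of each list matters. Finally, the integral identity \eqref{eq:hom} is known \cite{Lasserre}; we include its one-line proof.

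Section 2 contains the model, the whole probabilistic argument, and the constants for two players. Section 3 evaluates the constants for $m$ players, and section 4 concludes.

\section{Negotiation Model on a Lattice}

Each of $m\geq2$ players has a preference-list of the same $N$ alternatives, and all $N!^m$ configurations of the lists are equally likely. The energy of an alternative for a player is its position in that player's list. In round $t$ the players $1,\dots,m$, in this order, propose their $t$-th choices. The \emph{negotiation solution} is the first alternative that everybody has proposed. The \emph{ground state} is the alternative with the least total energy $\epsilon_0$. Ties in total energy are broken by any fixed order of the energy vectors; our estimates are uniform in this order, so uniformly random tie-breaking is covered too.

A bar denotes the average over configurations. Throughout, $m$ is fixed, $N$ is large, and implied constants may depend on $m$. We write $|x|=x_1+\dots+x_m$, $a_+=\max(a,0)$ and
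\[
Q_t=\{1,\dots,t\}^m,\qquad L=N^{1-1/m},\qquad p=L^{-m}=N^{1-m}.
\]
A \emph{cell} is a vector of $m$ positive integers. It is \emph{occupied} if it is the energy vector of some alternative, and a set of cells is \emph{vacant} if none of them is occupied.

For $x\in Q_N$ we consider three events: the negotiation solution is at $x$; the ground state is at $x$; both are at $x$. Each has probability of the form
\begin{equation}\label{eq:P}
P(x)=\Pr(x\text{ occupied},\ S_x\text{ vacant}),
\end{equation}
where $S_x$ is the set of cells that would beat $x$. Indeed, an alternative at $y$ becomes unanimous at proposal number $\tau(y)=\max_j\{m(y_j-1)+j\}$, and no two alternatives do so at the same proposal. So for the negotiation $S_x=\{y:\tau(y)<\tau(x)\}$. This set contains all cells with $\max y<\max x$ and none with $\max y>\max x$. For the ground state, $S_x$ contains all cells with $|y|<|x|$ and none with $|y|>|x|$. For the overlap we take the union of these two sets.

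Apart from $O(|x|^{m-1})$ boundary cells, $S_x$ therefore fills a cube, a simplex, or their union. Hence
\begin{equation}\label{eq:count}
\#S_x=V(x)+O(|x|^{m-1}),
\end{equation}
where the volume $V$ is, respectively,
\begin{equation}\label{eq:V}
\begin{gathered}
V_{\rm neg}(x)=(\max x)^m,\qquad V_{\rm gs}(x)=\frac{|x|^m}{m!},\\
V_{\rm ov}(x)=(\max x)^m+\frac1{m!}\sum_{k=1}^m(-1)^{k-1}\binom mk\big(|x|-k\max x\big)_+^m .
\end{gathered}
\end{equation}
The last sum is inclusion--exclusion for the part of the simplex in which some coordinate exceeds $\max x$. In all three cases $V$ is homogeneous of degree $m$, and $(|x|/m)^m\leq V(x)\leq|x|^m$.

We shall prove that in all three cases, uniformly for $x\in Q_N$,
\begin{equation}\label{eq:main}
\boxed{\;P(x)=L^{-m}\Big[e^{-V(u)}+O\big(N^{-1/m}e^{-|u|}\big)\Big],\qquad u=x/L.\;}
\end{equation}
Every result quoted in the introduction follows from this formula.

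\subsection{Exchange Argument}

Let $t\leq N/(2m)$, let $S\subset Q_t$, and let $x\in Q_t\setminus S$. Call an alternative \emph{remote} if all its energies exceed $t$. Every configuration has at least $N-mt$ remote alternatives. Consider the following move:
\begin{quote}
Choose remote alternatives $b_1,\dots,b_m$, with repetitions allowed. In each list $j$, exchange $b_j$ with the entry in position $x_j$.
\end{quote}
\emph{If $S$ is vacant, it stays vacant.} An alternative ejected from position $x_j$ of list $j$ receives an energy above $t$, so it ends outside $Q_t$. A chosen alternative has, in each list $k$, either energy $x_k$ or its old energy above $t$, so it ends at $x$ or outside $Q_t$. No other alternative moves.

Let $E$ be the number of configurations with $S$ vacant, and $F$ the number of these with $x$ occupied. We have $E>0$, since the top $t$ entries of two lists can be disjoint.

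First apply the move with $b_1=\dots=b_m$ to a configuration counted by $E$. The result is counted by $F$. From the result and the names of the $m$ ejected entries we recover both the original configuration and the choice made. Thus
\[
E\,(N-mt)\leq F\,N^m .
\]
Next apply the move with arbitrary $b_1,\dots,b_m$ to a configuration counted by $F$. The result is counted by $E$. This time the same alternative is ejected from every list, so one name suffices for the recovery. Thus
\[
F\,(N-mt)^m\leq E\,N .
\]
Together, these inequalities say that
\begin{equation}\label{eq:key}
p\Big(1-\frac{mt}{N}\Big)\leq\Pr(x\text{ occupied}\mid S\text{ vacant})\leq p\Big(1-\frac{mt}{N}\Big)^{-m}.
\end{equation}

\subsection{Energy Distribution}

The conditional probability $h$ in \eqref{eq:key} lies between $p/2$ and $2^mp$, and equals $p\,e^{O(t/N)}$. Since $p\leq1/N$, also $-\log(1-h)=p\,(1+O(t/N))$. Inspect the cells of $S$ one at a time, and then $x$. Applying \eqref{eq:key} at each step, we get
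\begin{align}
\Pr(S\text{ vacant})&\leq e^{-p\#S/2},\label{eq:tail}\\
\Pr(x\text{ occupied},\ S\text{ vacant})&=p\,\exp\Big\{-p\#S+O\Big(\frac tN(1+p\#S)\Big)\Big\}.\label{eq:chain}
\end{align}

To obtain \eqref{eq:main}, suppose first that $|x|\leq N/(2m)$. Take $S=S_x$ and $t=|x|$, so that $t/N=N^{-1/m}|u|$. As $1/L\leq N^{-1/m}$, Eq.~\eqref{eq:count} gives $p\#S_x=V(u)+O(N^{-1/m}|u|^{m-1})$, and \eqref{eq:chain} becomes
\[
\log\big(L^mP(x)\big)=-V(u)+O\big(N^{-1/m}(1+|u|)^{m+1}\big).
\]
Both $e^{-V(u)}$ and $L^mP(x)\leq2^me^{-p\#S_x/2}$ are $O(e^{-2|u|})$, because $V(u)\geq(|u|/m)^m$ and $m\geq2$. The inequality $|e^a-e^b|\leq|a-b|\max(e^a,e^b)$ now gives \eqref{eq:main}.

If instead $|x|>N/(2m)$, then $S_x$ contains $Q_r$ with $r=\lfloor N/(2m^2)\rfloor$. By \eqref{eq:tail}, $L^mP(x)$ is exponentially small in $N$, and so is $e^{-V(u)}$. Both are absorbed by the error term, since $|u|\leq m\sqrt N$. This completes the proof of \eqref{eq:main}.

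Averages follow by summation. Let $g$ be a fixed function on $\mathbb R_+^m$ that is polynomial on each of finitely many polyhedral pieces. Then \eqref{eq:main} gives a Riemann sum of mesh $1/L$:
\begin{equation}\label{eq:riemann}
\sum_xg(x/L)P(x)=\int_{\mathbb R_+^m}g\,e^{-V}du+O(N^{-1/m}).
\end{equation}
Indeed, $ge^{-V}$ varies by $O(L^{-1}e^{-|u|})$ on a mesh cube inside one piece. The cubes meeting the boundary of a piece, and the region $\max u>N/L$, contribute $O(1/L)$ in total.

Now let $g$ be homogeneous of degree $k\geq0$, and put $D=\{u\in\mathbb R_+^m:V(u)\leq1\}$. By Fubini's theorem and scaling,
\begin{equation}\label{eq:hom}
\int_{\mathbb R_+^m}g\,e^{-V}du=\int_0^\infty e^{-v}\int_{V\leq v}g\,du\,dv=\Gamma\Big(2+\frac km\Big)\int_Dg\,du .
\end{equation}
Therefore
\begin{equation}\label{eq:avg}
\sum_xg(x)P(x)=L^k\Big[\Gamma\Big(2+\frac km\Big)\int_Dg\,du+O(N^{-1/m})\Big].
\end{equation}
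It remains to identify $D$ in each case. From now on, $\simeq$ means equality up to a factor $1+O(N^{-1/m})$.

\subsection{Negotiation Solution}

We begin with two players, A and B, where A moves first. Their energies $\epsilon_A,\epsilon_B$ in the negotiation solution have the law \eqref{eq:main}, with main term $N^{-1}\exp\{-\max(\epsilon_A,\epsilon_B)^2/N\}$. Here $D$ is the unit square, on which $u_1$ has mean $1/2$ and $|u_1-u_2|$ has mean $1/3$. Since $\Gamma(5/2)=3\sqrt\pi/4$,
\begin{equation}
\overline{\epsilon_A}\simeq\overline{\epsilon_B}\simeq\frac{3\sqrt\pi}{8}\sqrt N,\qquad
\overline{|\epsilon_A-\epsilon_B|}\simeq\frac{\sqrt\pi}{4}\sqrt N .
\end{equation}
Summing \eqref{eq:main} along the diagonal gives $\Pr(\epsilon_A=\epsilon_B)\simeq\sqrt\pi/(2\sqrt N)$, and summing along a row gives
\begin{equation}
\Pr(\epsilon_A=a)=\frac aNe^{-a^2/N}+\frac1N\int_a^\infty e^{-y^2/N}dy+O(1/N).
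\end{equation}

We can also recover the small cost of moving first found in \cite{BFZ}. Say that there is a tie if the last round, played to its end, makes two alternatives unanimous. Without a tie, exchanging the two lists reverses the sign of $\epsilon_A-\epsilon_B$, so these configurations cancel. In a tie A's proposal wins, and $\epsilon_A>\epsilon_B$. Given an outcome with $\epsilon_A=t>\epsilon_B$, the $t$-th choice of B is uniform among $N-t+1$ alternatives. Exactly $t-1$ of them, A's earlier proposals, produce a tie. Hence
\[
\overline{\epsilon_A-\epsilon_B}=\overline{(\epsilon_A-\epsilon_B)_+\,\frac{\epsilon_A-1}{N-\epsilon_A+1}} .
\]
The proposals before the last round are all distinct, so $\epsilon_A-1\leq N/2$, and the fraction is $\epsilon_A/N+O(1/N+\epsilon_A^2/N^2)$. By \eqref{eq:avg},
\begin{equation}
\overline{\epsilon_A-\epsilon_B}=\Gamma(3)\int_Du_1(u_1-u_2)_+\,du+O(N^{-1/2})=\frac14+O(N^{-1/2}).
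\end{equation}

\subsection{Ground State Solution}

Let $\epsilon_{0,A},\epsilon_{0,B}$ be the two energies in the ground state. Now $D$ is the triangle $u_1+u_2\leq\sqrt2$, of area one. At its vertices $u_1$ takes the values $0,0,\sqrt2$. So does $|u_1-u_2|$ at the vertices of each of the two halves on which it is linear. Both functions thus have mean $\sqrt2/3$, and
\begin{equation}
\overline{\epsilon_{0,A}}\simeq\overline{\epsilon_{0,B}}\simeq\overline{|\epsilon_{0,A}-\epsilon_{0,B}|}\simeq\sqrt{\frac\pi8}\sqrt N .
\end{equation}

For the overlap, the region to be kept vacant is a square of side $\max u$ together with two right triangles with legs $\min u$. Its area is $V_{\rm ov}(u)=u_1^2+u_2^2$. The main term of \eqref{eq:main} is therefore $N^{-1}\exp\{-(\epsilon_A^2+\epsilon_B^2)/N\}$, and $D$ is a quarter of the unit disc. Taking $g=1$ in \eqref{eq:avg},
\begin{equation}
\Pr(\text{overlap})=\frac\pi4+O(N^{-1/2}).
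\end{equation}
The same holds if overlap means only that $\epsilon_A+\epsilon_B=\epsilon_0$, since this changes $S_x$ by boundary cells alone.

\section{Solution for $m$ players}

Equations \eqref{eq:main} and \eqref{eq:avg} were proved for every fixed $m\geq2$, so no further probabilistic argument is needed. To compare with section 3 of \cite{BFZ}, divide our energies by $N$.

\subsection{Negotiation Solution}

The joint law of the energies $\epsilon_1,\dots,\epsilon_m$ is \eqref{eq:main} with $V=V_{\rm neg}$. In particular, when the final round $t_f=\max_j\epsilon_j$ is $O(L)$,
\begin{equation}
P(\epsilon_1,\dots,\epsilon_m)\simeq N^{1-m}\exp\big\{-t_f^m/N^{m-1}\big\}.
\end{equation}
The region $D$ is the unit cube, on which each coordinate has mean $1/2$. Thus, for every player $j$,
\begin{equation}\label{eq:neg}
\overline{\epsilon_j}\simeq\frac12\,\Gamma\Big(2+\frac1m\Big)L=\frac{m+1}{2m}\,\Gamma\Big(1+\frac1m\Big)N^{1-1/m}.
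\end{equation}

\subsection{Ground State Solution}

The set $\{V_{\rm gs}\leq v\}$ has volume $v$. Taking for $g$ the indicator of $|u|>z$ in \eqref{eq:riemann}, we obtain the Weibull law: for fixed $z\geq0$,
\begin{equation}
\Pr(\epsilon_0>zL)\simeq\int_{z^m/m!}^\infty e^{-v}dv=e^{-z^m/m!}.
\end{equation}
The region $D$ is the simplex $|u|\leq m!^{1/m}$. It has volume one, and each coordinate of its centroid is $m!^{1/m}/(m+1)$. Hence
\begin{equation}\label{eq:gs}
\frac{\overline{\epsilon_0}}{m}\simeq\frac{m!^{1/m}}{m+1}\,\Gamma\Big(2+\frac1m\Big)L=\frac{m!^{1/m}}{m}\,\Gamma\Big(1+\frac1m\Big)N^{1-1/m}.
\end{equation}

Equations \eqref{eq:neg} and \eqref{eq:gs} are Eqs.~(18) and (21) of \cite{BFZ}. As $N\to\infty$ their ratio tends to $(m+1)/(2\,m!^{1/m})$. By Stirling's formula this tends to $e/2$ as $m\to\infty$, so the value $e$ mentioned in the text of \cite{BFZ} should read $e/2$.

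Finally, we obtain a formula for the overlap of $m$ players, which is plotted in Fig.~3 of \cite{BFZ}. By \eqref{eq:avg}, its limit is the volume of $\{V_{\rm ov}\leq1\}$. Split this region into $m$ congruent parts according to the largest coordinate, and put $u=\rho\,(1,w)$ in the first part. Integrating the Jacobian $\rho^{m-1}$ over $0\leq\rho\leq V_{\rm ov}(1,w)^{-1/m}$ gives
\begin{equation}
\Pr(\text{overlap})\simeq\int_{[0,1]^{m-1}}\frac{dw}{V_{\rm ov}(1,w)} .
\end{equation}
For three players, with $\sigma=w_1+w_2$, the integral is
\[
\int_0^1\frac{2\sigma\,d\sigma}{2+\sigma^3}+\frac23\int_1^2\frac{(2-\sigma)\,d\sigma}{\sigma^2-\sigma+1}\approx0.66 .
\]

\section{Conclusion}

The limit laws of the negotiation model have a common cause. Almost every alternative is far from the top of every list, and such alternatives can be used to fill or to clear a low-energy cell without filling any other. Learning that some low-energy cells are vacant therefore hardly changes the chance that the next one is occupied. The negotiation solution, the ground state and their overlap differ only in the shape of the region that has to be vacant.

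Our results concern a fixed number of players with independent uniform lists, who follow the prescribed protocol. Inequality \eqref{eq:key} holds whenever $m\geq2$ and $t\leq N/(2m)$, so it may also be useful when the number of players grows with $N$.

\begin{thebibliography}{10}

\bibitem{BFZ} I.~B. Baybusinov, E.~M. Fenoaltea, Y.-C. Zhang, Negotiation problem, arXiv:2201.12619 (2022).

\bibitem{review} E.~M. Fenoaltea, I.~B. Baybusinov, J.~Zhao, L.~Zhou, Y.-C. Zhang, The stable marriage problem: An interdisciplinary review from the physicist's perspective, Physics Reports 917 (2021) 1--79.

\bibitem{BK} S.~J. Brams, D.~M. Kilgour, Fallback bargaining, Group Decision and Negotiation 10 (2001) 287--316.

\bibitem{Fagin} R.~Fagin, Combining fuzzy information from multiple systems, Journal of Computer and System Sciences 58 (1999) 83--99.

\bibitem{BM} B.~B. Bhattacharya, S.~Mukherjee, Degree sequence of random permutation graphs, Annals of Applied Probability 27 (2017) 439--484.

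\bibitem{Corsini} B.~Corsini, Minimal inversion of a permuton sample, arXiv:2607.28992 (2026).

\bibitem{GM} C.~D. Godsil, B.~D. McKay, Asymptotic enumeration of Latin rectangles, Journal of Combinatorial Theory, Series B 48 (1990) 19--44.

\bibitem{ES} P.~Erd\H{o}s, J.~Spencer, Lopsided Lov\'asz Local Lemma and Latin transversals, Discrete Applied Mathematics 30 (1991) 151--154.

\bibitem{LS} L.~Lu, L.~Sz\'ekely, A new asymptotic enumeration technique: the Lov\'asz Local Lemma, arXiv:0905.3983 (2009).

\bibitem{Lasserre} J.~B. Lasserre, Level sets and non Gaussian integrals of positively homogeneous functions, arXiv:1110.6632 (2011).

\end{thebibliography}

\end{document}
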